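# The Price of Max–Min Misspecification in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy, Hadad and Athey (2021) measure the misspecification of a reward model class by a max–min squared error $B$: the worst sampling kernel is chosen first, and the best model second. With $K$ arms, they obtain a regret overhead of $\sqrt{KB}$ per round. Their matching lower bound holds because the kernels induced by the class may contain no good policy. We determine, up to constants and over all algorithms, what misspecification costs once this effect is removed.

Against the best induced kernel, the optimal overhead is $K^{1/4}\sqrt B$. When every kernel is induced, bias and variance no longer add. For $N$ models and $T$ rounds, both sufficiently large, the minimax regret is of order $\min_j\{K^{1/(2j)}\sqrt B\,T+\sqrt{jKT\ln N}\}$. With $d$-dimensional linear actions, the same phenomenon produces a $T^{3/4}$ term. Adapting to unknown $B$ is then no longer free: it costs a factor of order $(\ln K/\ln\ln K)^{1/4}$ for $K$ arms, and $d^{1/8}$ for linear actions.

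## 1 Introduction

Many contextual bandit algorithms choose their actions with the help of a class $\mathcal F$ of reward models. We study the stochastic setting. In each of $T$ rounds, a context is drawn independently, the algorithm picks one of $K$ arms, and only that arm's reward is observed. If $\mathcal F$ has $N$ members and contains the true mean reward, regret of order $V=\sqrt{KT\ln N}$ is attainable. Otherwise an overhead is paid in every round.

Krishnamurthy, Hadad and Athey (2021) bound this overhead using an unusually weak measure of error. Call a randomized policy, or kernel, *induced* if it sees the context only through the predictions of one model in $\mathcal F$. Their measure $B$ is small when, under each induced kernel, some model has small mean squared error. The model may change with the kernel.

Their algorithm, Safe-FALCON, has overhead $O(\sqrt{KB})$ without knowing $B$. They also give an instance on which every mixture of induced kernels loses $\Omega(\sqrt{KB})$. On that instance the models ignore the context, so the loss is entirely approximation error. This leaves open what misspecification costs when a good induced kernel exists and only has to be learned.

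An example shows that the cost is still polynomial in $K$. Let $q=\lfloor\sqrt K\rfloor$. A context consists of a user identifier $z$ and a list $S$ of $q$ arms. Each user has one arm that pays $\Delta$, and the other arms pay nothing. The list contains the paying arm and $q-1$ fresh random decoys. There are three models:

$$
0,\qquad f_{\rm id}((z,S),a)\propto z,\qquad f_{\rm list}((z,S),a)=\Delta\,\mathbb I\{a\in S\}. \tag{1}
$$

A kernel that sees only $z$ rarely picks a decoy, so $f_{\rm list}$ is accurate under it. A kernel that sees only $S$ rarely picks the paying arm, so the zero model is accurate under it. Hence $B\le\Delta^2/q$. The optimal policy is induced by $f_{\rm id}$. Yet if users seldom return, every algorithm loses order $\Delta\approx K^{1/4}\sqrt B$ per round. We show that no example is worse.

The picture changes again if the predictions of one model determine the context. Every kernel is then induced, and $B$ equals the all-kernel measure $\bar B$ used by Krishnamurthy, Propp and Athey (2024). Here the overhead can be lowered to $K^{1/(2j)}\sqrt{\bar B}$ if the variance term $V$ is multiplied by $\sqrt j$. Our main result is that no algorithm can make a better exchange. We also identify all the optimal ways in which one algorithm's regret can depend on $\bar B$. None of them is optimal for every $\bar B$ at once.

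The table summarizes the rates. With linear actions, $d$ replaces $K$ in $V$.

| Measure | Benchmark | Optimal regret |
|---|---|---|
| $B$ | optimal policy | $\sqrt{KB}\,T+V$ (earlier work) |
| $B$ | best induced kernel | $K^{1/4}\sqrt B\,T+V$ |
| $\bar B$ | optimal policy | $\min_j\{K^{1/(2j)}\sqrt{\bar B}\,T+\sqrt j\,V\}$ |
| $\bar B$, linear actions | optimal policy | $\sqrt{\bar B}\,T+V+(d^2\bar B\,T^3\ln N)^{1/4}$ |

The lower bounds apply to every algorithm, whatever oracle or computation it uses. The upper bounds enumerate tuples of models and serve to show that the lower bounds are tight.

### 1.1 Related work

Most analyses of misspecification ask for one model that is accurate under all kernels. The error is measured uniformly by Lattimore et al. (2020), Foster and Rakhlin (2020), and Qin and Zhang (2026). Foster et al. (2020) average it over contexts. Under such a min–max error $\epsilon$, it is folklore that Exp4 (Auer et al., 2002) over the greedy policies has regret $2\epsilon T+O(V)$ without knowing $\epsilon$. Amortila et al. (2024) similarly avoid amplifying a uniform error in regression and reinforcement learning. The obstructions in this paper therefore come from the order of the maximum and the minimum.

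For max–min measures, we know of no earlier bound with overhead below $\sqrt{KB}$, and of no regret lower bound beyond Theorem 2 of Krishnamurthy et al. (2021). Lee et al. (2026) prove a lower bound under an average squared error, but for offline data. In the realizable case, Agarwal et al. (2012) prove a lower bound of order $V/\sqrt{\ln K}$.

Several of our tools are borrowed. Passing from the minimax theorem to a small committee is familiar from boosting (Freund and Schapire, 1996; Kégl, 2003) and from Maurey's empirical method (Pisier, 1981). Shortlists of labels appear in multiclass boosting (Brukhim et al., 2023).

Lattimore (2015) and Marinov and Zimmert (2021) obtain limits on adaptation by comparing a default arm with alternatives that are hard to detect. The trade-off $g+j/g$ below has the shape found by Marinov and Zimmert for nested policy classes. Their tight stochastic bound concerns proper algorithms with three arms. We need arbitrary algorithms, the sharp dependence on $K$, and hard instances that a much smaller class approximates in the max–min sense. We obtain these from linear hashing (Carter and Wegman, 1979) and a truncated second moment argument. That argument is in the spirit of all-or-nothing results in planted models (Reeves et al., 2019), but must handle adaptive sampling.

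## 2 Theory

**Basic notation.** Let $\mathcal A$ be a set of $K\ge2$ arms, and write $[n]=\{1,\dots,n\}$. In round $t$, a pair $(x_t,r_t)$ with $r_t\in[0,1]^{\mathcal A}$ is drawn from a fixed distribution, called the instance. The algorithm sees $x_t$, chooses $a_t$, and sees $r_t(a_t)$.

Let $f^*(x,a)$ be the mean reward and $\pi^*$ its greedy policy. Ties are always broken by a fixed order. For a kernel $p(a|x)$, let $R(p)$ be its expected reward and put $\mathrm{Reg}(p)=R(\pi^*)-R(p)$. We study

$$
R_T=\mathbb E\sum_{t=1}^T\big[f^*(x_t,\pi^*(x_t))-f^*(x_t,a_t)\big].
$$

The class $\mathcal F$ has at most $N$ models with values in $[0,1]$, where $N\ge2$. An algorithm is any randomized rule that is given $\mathcal F$ and $T$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

**Misspecification.** Write $\mathcal E(f,p)=\mathbb E_x\mathbb E_{a\sim p(\cdot|x)}(f(x,a)-f^*(x,a))^2$. Let $\mathcal K(\mathcal F)$ be the set of kernels that depend on $x$ only through the vector $f(x,\cdot)$, for some $f\in\mathcal F$. Define

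$$
B=\sup_{p\in\mathcal K(\mathcal F)}\min_{f\in\mathcal F}\mathcal E(f,p),\qquad
\bar B=\sup_{p}\min_{f\in\mathcal F}\mathcal E(f,p),\qquad
\alpha=\inf_{p\in\mathcal K(\mathcal F)}\mathrm{Reg}(p).
$$

By linearity, the approximation gap $\alpha$ is unchanged if mixtures of induced kernels are allowed. Theorem 2 of Krishnamurthy et al. (2021) says that $\alpha$ can be of order $\sqrt{KB}$.

We call $\mathcal F$ *separating* if $x$ is a measurable function of $f(x,\cdot)$ for some $f\in\mathcal F$. For example, any class on $[0,1]$ that contains $f(x,a)=x$ is separating. For such classes, $B=\bar B$ and $\alpha=0$.

### 2.1 Action structure

We treat two settings together. In each, arms have known features $\phi(a)\in\mathbb R^d$, and we define factors $A_1,\dots,A_J$.

- **Unstructured arms.** Here $d=K$ and $\phi(a)=e_a$. Put $J=\lceil\log_2K\rceil$ and $A_j=K^{1/(2j)}$.
- **Linear actions.** The number of arms is finite but unrestricted. Every model, and also $f^*$, has the form $\langle\phi(a),\theta(x)\rangle$ for some arbitrary function $\theta$. Put $J=d$ and $A_j=\sqrt{d/j}$.

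The second setting is that of Foster et al. (2020), with misspecification confined to the dependence on contexts. In both settings, let $V=\sqrt{dT\ln N}$ and

$$
\Psi_g(b)=\min_{j\in[J]}\Big\{A_j\sqrt b\,T+\Big(g+\frac jg\Big)V\Big\},\qquad g\ge1. \tag{2}
$$

### 2.2 Algorithm

Both upper bounds run exponential weights over policies built from several models. We use the following standard guarantee, proved in Appendix A.1.

**Lemma 1.** *Take a finite list of policies with positive weights $w$ summing to at most one, and let $\eta>0$. There is an algorithm such that, for every listed policy $\pi$,*

$$
R_T\le T\,\mathrm{Reg}(\pi)+\eta^{-1}\ln(1/w(\pi))+3\eta dT.
$$

**Shortlist policies.** For $f,f'\in\mathcal F$, let $S_f(x)$ be the $\lceil\sqrt K\rceil$ arms with the largest values of $f(x,\cdot)$. The policy $\pi_{f,f'}$ maximizes $f'(x,\cdot)$ over $S_f(x)$.

**Committee policies.** With unstructured arms, a committee policy of level $j$ is greedy for the pointwise median of $2j-1$ models. With linear actions, it is greedy for the average of $j$ models. Repetitions are allowed.

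### 2.3 Understanding the trade-off

By the minimax theorem, a small $\bar B$ means that a random model is accurate at each arm. Each draw may still be badly wrong on some arms, and a greedy policy may select exactly those. A committee suppresses these errors, but a committee of level $j$ takes about $j\ln N$ nats to describe. This suggests (2).

To see why so many nats may have to be learned, identify the arms with $\mathbb F_2^k$. Let the best arm at $x\in\mathbb F_2^n$ be $Mx$, for a hidden matrix $M$, and let its advantage be $\Delta$. For a random $\ell\times k$ matrix $U$, consider the model that predicts this advantage whenever $Ua=(UM)x$. It is right at the best arm, and wrong at each other arm with probability $2^{-\ell}$.

Such a model takes about $\ell n$ bits to describe, whereas $M$ takes $kn$. Choosing $\ell\approx k/j$ gives a ratio of $j$ between the two, and $\bar B\lesssim\Delta^2K^{-1/j}$.

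The difficulty is that an algorithm might learn one hash cheaply, discard most arms, and repeat. We prove that it cannot. Before order $Kkn/\Delta^2$ exploratory pulls, it cannot even tell whether a hidden matrix is present.

### 2.4 Upper bounds

**Theorem 1.** *With unstructured arms, there is an algorithm that satisfies, on every instance,*

$$
R_T\le\alpha T+4K^{1/4}\sqrt B\,T+5V.
$$

**Theorem 2.** *In either setting and for every $g\ge1$, there is an algorithm with $R_T\le4\Psi_g(\bar B)$ on every instance.*

Neither algorithm is told the level of misspecification.

### 2.5 Main results: lower bounds

The introduction example shows that the exponent in Theorem 1 is optimal.

**Theorem 3.** *Let $K\ge4$, $0<b\le K^{-1/2}$ and $T\ge1$. There is a class of three models such that every algorithm has*

$$
R_T\ge\tfrac13K^{1/4}\sqrt b\,T
$$

*on some instance with $B\le b$ and $\pi^*\in\mathcal K(\mathcal F)$.*

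To state the converse of Theorem 2, fix the setting and the numbers $d,N,T$. The *regret profile* $\rho(b)$ of an algorithm is the supremum of $R_T$ over all classes of size at most $N$ and all instances with $\bar B\le b$. With linear actions, the supremum also ranges over the arms and their features.

**Assumption 1.** *For a sufficiently large absolute constant $C_0$,*

$$
d\ge C_0,\qquad \ln N\ge C_0J\ln d,\qquad T\ge J^2d\ln N.
$$

For unstructured arms, the condition on $N$ asks that $\ln N$ exceed a constant times $\ln^2K$.

**Theorem 4.** *Suppose Assumption 1 holds. For every algorithm there is a $g\ge1$ such that*

$$
\rho(b)\gtrsim\Psi_g(b)\qquad\text{for all }b\in[0,1].
$$

*This remains true if only separating classes are considered and the algorithm knows the context distribution.*

Thus every curve $\Psi_g$ is attainable up to a constant, and every attainable profile lies above one of them up to a constant. Since the hard classes are separating, the lower bound holds for $B$ as well as $\bar B$.

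Let $\rho^*(b)$ be the infimum of $\rho(b)$ over algorithms. This is the minimax regret when $b$ is known.

**Corollary 1 (Minimax regret).** *Under Assumption 1, for $b\in[0,1]$,*

$$
\rho^*(b)\asymp\min_{j\in[J]}\big\{A_j\sqrt b\,T+\sqrt j\,V\big\}.
$$

*With linear actions, this is of order $\sqrt b\,T+V+(d^2bT^3\ln N)^{1/4}$.*

*In particular, suppose $\rho^*(b)\le A\sqrt b\,T+GV$ for all $b\in[0,1]$, where $A,G\ge1$. Then $G^2\ln(2A)\gtrsim\ln K$ for unstructured arms, and $AG\gtrsim\sqrt d$ for linear actions.*

So an additive guarantee with variance term $O(V)$ can have overhead $K^c\sqrt{\bar B}$ for any fixed $c>0$, but it cannot have overhead $K^{o(1)}\sqrt{\bar B}$.

**Corollary 2 (Price of adaptation).** *Under Assumption 1,*

$$
\inf_{\text{algorithms}}\ \sup_{b\in[0,1]}\frac{\rho(b)}{\rho^*(b)}\asymp
\begin{cases}
(\ln K/\ln\ln K)^{1/4}&\text{for unstructured arms},\\
d^{1/8}&\text{for linear actions}.
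\end{cases}
$$

## 3 Discussion

The guarantee of Safe-FALCON has three features: a factor $\sqrt K$, a sum of separate bias and variance terms, and free adaptation. The factor $\sqrt K$ is needed only for the approximation gap. Beyond that gap, the correct factor is $K^{1/4}$. For separating classes the factor can be reduced further, but the optimal rates then have neither of the other two features.

The hard classes are nonconvex. Some nonconvexity is needed for Theorem 4, because $\bar B$ equals the min–max squared error for compact convex classes. Our upper bounds hold in expectation for a known horizon, and we do not claim that they can be attained with a regression oracle.

## A Outline

Appendix B proves Theorems 1 and 2. Appendix C proves Theorem 4 and its corollaries. Appendix D analyzes the introduction example and proves Theorem 3.

### A.1 Preliminaries

Let $\Gamma_t$ denote the observations through round $t$. For Bernoulli laws with means $p$ and $p_0\in[1/4,3/4]$, we use

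$$
\mathrm{KL}\le\chi^2=\frac{(p-p_0)^2}{p_0(1-p_0)}\le6(p-p_0)^2. \tag{3}
$$

*Proof of Lemma 1.* We combine Exp4 with the linear estimator used by Bubeck et al. (2012). The bound is trivial unless $\gamma:=\eta d\le1/2$.

Work in the span of the features, and write $\Sigma_\nu=\mathbb E_{a\sim\nu}\phi(a)\phi(a)^\top$. By Kiefer and Wolfowitz (1960), some distribution $\nu$ on arms has $\phi(a)^\top\Sigma_\nu^{-1}\phi(a)\le d$ for all $a$.

In round $t$, draw from $\nu$ with probability $\gamma$. Otherwise follow a policy drawn from

$$
w_t(\pi)\propto w(\pi)\exp\Big(\eta\sum_{s<t}\hat r_s(\pi)\Big).
$$

With $p_t$ the resulting distribution on arms, set

$$
\hat r_t(\pi)=r_t(a_t)\,\phi(\pi(x_t))^\top\Sigma_{p_t}^{-1}\phi(a_t).
$$

Then $|\eta\hat r_t|\le\eta d/\gamma=1$. Given $(\Gamma_{t-1},x_t)$, the estimate has mean $f^*(x_t,\pi(x_t))$, and $\langle w_t,\hat r_t^2\rangle$ has mean at most $d/(1-\gamma)\le2d$.

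Applying $e^z\le1+z+z^2$, valid for $z\le1$, to the total weight gives

$$
\sum_t\hat r_t(\pi)-\sum_t\langle w_t,\hat r_t\rangle\le\eta^{-1}\ln(1/w(\pi))+\eta\sum_t\langle w_t,\hat r_t^2\rangle.
$$

Take expectations and add $\gamma T$ for exploration. ∎

## B Proof for upper bounds

### B.1 Proof of Theorem 1

Let $q=\lceil\sqrt K\rceil$, let $u$ be the uniform kernel, and fix $p\in\mathcal K(\mathcal F)$. Since $(p+u)/2\in\mathcal K(\mathcal F)$, some $f$ has $\mathcal E(f,p)+\mathcal E(f,u)\le2B$.

Put $e=|f-f^*|$ and $v(x)=\max_{a\in S_f(x)}f^*(x,a)$. For every arm $a$,

$$
f^*(x,a)-v(x)\le e(x,a)+\frac1q\sum_{a'\in S_f(x)}e(x,a').
$$

This is trivial for $a\in S_f(x)$. For other arms it holds because $f(x,a)$ is at most the average of $f(x,\cdot)$ over $S_f(x)$. By Cauchy–Schwarz,

$$
R(p)-\mathbb E v(x)\le\sqrt{\mathcal E(f,p)}+\sqrt{(K/q)\,\mathcal E(f,u)}\le\sqrt{2B(1+K/q)}.
$$

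The kernel that is uniform on $S_f(x)$ is induced by $f$. So some $f'$ has squared error at most $B$ under it. The loss $v(x)-f^*(x,\pi_{f,f'}(x))$ is either zero or at most the sum of the absolute errors of $f'$ at two distinct arms of $S_f(x)$. Its mean is therefore at most $\sqrt{2qB}$.

Both $q$ and $1+K/q$ are at most $2\sqrt K$. Adding the two bounds and taking the infimum over $p$ gives

$$
\min_{f,f'}\mathrm{Reg}(\pi_{f,f'})\le\alpha+4K^{1/4}\sqrt B.
$$

Apply Lemma 1 with weights $N^{-2}$. With the best $\eta$, its last two terms sum to $2\sqrt6\,V\le5V$. ∎

### B.2 Proof of Theorem 2

**Lemma 2.** *For each $j\in[J]$, some committee policy of level $j$ has $\mathrm{Reg}(\pi)\le4A_j\sqrt{\bar B}$.*

*Proof.* As $p$ ranges over all kernels, the vectors $(\mathcal E(f,p))_{f\in\mathcal F}$ form a bounded convex set. The minimax theorem gives a distribution $\mu$ on $\mathcal F$ with $\sup_p\mathbb E_{f\sim\mu}\mathcal E(f,p)=\bar B$. That is,

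$$
\mathbb E_x\sigma(x)^2=\bar B,\qquad\text{where }\sigma(x)^2=\max_a\mathbb E_{f\sim\mu}(f(x,a)-f^*(x,a))^2.
$$

Draw the committee independently from $\mu$, and let $\hat f$ be its median or average. We claim that, for each $x$,

$$
\mathbb E\max_a|\hat f(x,a)-f^*(x,a)|\le2A_j\sigma(x). \tag{4}
$$

For unstructured arms, let $e_1,\dots,e_{2j-1}$ be the members' errors at $(x,a)$. At least $j$ of them are at least as large in absolute value as the median's error. By independence,

$$
\mathbb E|\hat f(x,a)-f^*(x,a)|^{2j}\le\sum_{|S|=j}\prod_{i\in S}\mathbb E e_i^2\le(2\sigma(x))^{2j}.
$$

Summing over arms and applying Jensen's inequality proves (4).

For linear actions, let $\bar\theta$ and $\Sigma$ be the mean and covariance of $\theta(x)$ under $\mu$. For every arm,

$$
\big(\langle\phi(a),\bar\theta\rangle-f^*(x,a)\big)^2+\phi(a)^\top\Sigma\phi(a)\le\sigma(x)^2.
$$

The deviation $Z$ of the committee's average parameter from $\bar\theta$ lies in the range of $\Sigma$. With $\Sigma^+$ the pseudoinverse, $\mathbb E Z^\top\Sigma^+Z\le d/j$. The error at every arm is at most $\sigma(x)(1+\sqrt{Z^\top\Sigma^+Z})$, which proves (4).

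A greedy policy loses at most twice the largest error. Averaging (4) over $x$ completes the proof. ∎

Give each committee of level $j$ the weight $2^{-j}N^{-(2j-1)}$, so that $\ln(1/w)\le3j\ln N$. Lemmas 1 and 2 with $\eta=g\sqrt{\ln N/(dT)}$ give

$$
R_T\le4A_j\sqrt{\bar B}\,T+3(g+j/g)V
$$

for every $j\in[J]$. This proves Theorem 2. ∎

## C Proof for lower bound

Assumption 1 holds throughout this section.

### C.1 Hard instances

Fix $j\in[J]$ and $0<\lambda\le j$. Let $k=\lfloor\log_2(K-1)\rfloor$ for unstructured arms, and $k=d-2$ for linear actions. Set

$$
Q=2^k,\qquad \ell=\lceil k/j\rceil,\qquad n=2\Big\lfloor\frac{\log_2N}{6\ell}\Big\rfloor,\qquad\Delta=\frac{\lambda V}{20T}.
$$

In both settings $k\le J\le\min\{2k,d\}$, so $\ell\le\min\{k,3k/j\}$. Also $3\ell n\le\log_2N\le6\ell n$. Assumption 1 then gives

$$
\Delta\le\frac1{20},\qquad nk\ge\frac{j\ln N}{18},\qquad n\ge\frac{C_0}6\log_2d,\qquad T\Delta^2\le2^{n/16}. \tag{5}
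$$

For the last inequality, use $T\Delta^2\le J^2d\ln N\le6d^4n$ and take $C_0$ large.

**Arms and rewards.** Contexts are uniform on $\mathbb F_2^n$. There are $Q$ *risky* arms, indexed by $\mathbb F_2^k$, and the remaining arms are *default* arms.

With unstructured arms there are $K-Q\ge1$ default arms, and $Q\ge K/2$. With linear actions there is one default arm, with feature $(0,1,0,\dots,0)$. The risky arm $a$ then has feature $(1,0,(-1)^{a_1},\dots,(-1)^{a_k})$.

Rewards are Bernoulli with mean $\frac12+\Delta\psi$, and we call $\psi$ the score. Default arms always have score $1/2$. We define a null instance $D_\varnothing$, and an instance $D_M$ for each $M\in\mathbb F_2^{k\times n}$, by their scores on risky arms:

| | Unstructured arms | Linear actions |
|---|---|---|
| $D_\varnothing$ | $1/Q$ | $0$ |
| $D_M$ | $\mathbb I\{a=Mx\}$ | $\frac1k\sum_{i=1}^k(-1)^{a_i+(Mx)_i}$ |
| Models | $\mathbb I\{Ua=Wx\}$ | $\frac1\ell\sum_{i\in S}(-1)^{a_i+\langle w_i,x\rangle}$ |

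In the last row, $U\in\mathbb F_2^{\ell\times k}$ and $W\in\mathbb F_2^{\ell\times n}$, while $S\subseteq[k]$ has size $\ell$ and $w_i\in\mathbb F_2^n$.

The class $\mathcal F$ contains all these models and the mean reward of $D_\varnothing$. It also contains one model that is constant across arms and injective in $x$. It is therefore separating, and $|\mathcal F|\le2^{2\ell n}+2\le N$.

**Lemma 3.** *The instance $D_\varnothing$ has $\bar B=0$. Each $D_M$ has $\bar B\le2\Delta^2/A_j^2$, and has $\bar B=0$ if $j=1$.*

*Proof.* The class contains the true model of $D_\varnothing$. If $j=1$, then $\ell=k$, and it also contains the true model of each $D_M$. For the general bound, it suffices to find a random model whose expected squared error is this small at every $(x,a)$.

For unstructured arms, take $U$ uniform and $W=UM$. The error is zero at $a=Mx$. At any other risky arm, it equals $\Delta$ with probability $2^{-\ell}\le2K^{-1/j}$ and is zero otherwise.

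For linear actions, take $S$ uniform and let $w_i$ be row $i$ of $M$. The model's score is the mean of $\ell$ signs sampled without replacement. It is unbiased, with variance at most $1/\ell\le2j/d$. ∎

Let

$$
T_0=\min\Big\{\frac T2,\ \frac{dnk}{2000\Delta^2}\Big\}.
$$

Let $P_\varnothing$ be the law of $\Gamma_T$ under $D_\varnothing$. Let $P$ be its law under $D_M$ when $M$ is uniform. The next lemma is the core of the proof.

**Lemma 4.** *If a deterministic algorithm never makes more than $T_0$ risky pulls, then $\mathrm{TV}(P,P_\varnothing)\le1/4$.*

### C.2 Proof of Lemma 4 for unstructured arms

By (5) and Assumption 1, both $k$ and $n/k$ exceed any prescribed constant once $C_0$ is large. Put

$$
m=\Big\lceil\frac n{32\Delta^2}\Big\rceil,\qquad h=\Big\lceil\frac{nk}{400\Delta^2}\Big\rceil,\qquad\zeta=2^{1-n/4}.
$$

Then $m\ge4n$, $h\le km$ and $T_0\le Qh/2$. Both $m$ and $h$ are at least $\Delta^{-2}$, so both $T/m$ and $T/h$ are at most $2^{n/16}$.

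Call round $t$ a *hit* if $a_t=Mx_t$, and define

$$
I_t(M)=\mathbb I\{a_t=Mx_t\},\qquad H_t=\sum_{s\le t}I_s,\qquad\tilde I_t=I_t\,\mathbb I\{H_{t-1}<h\}.
$$

In the *capped* environment, a risky pull has mean $\frac12+\Delta\tilde I_t(M)$. Only the first $h$ hits receive the bonus. Let $\tilde P$ be the joint law of a uniform $M$ and the capped history.

Let $P_*$ be the law of the history when every risky pull has mean $1/2$. With $y_s=2r_s(a_s)-1$, the likelihood ratio of the capped environment against $P_*$ is

$$
L_t(M)=\prod_{s\le t}\big(1+2\Delta y_s\tilde I_s(M)\big).
$$

Under $P_*$ we take $M$ and $M'$ uniform, independent of each other and of the history.

**Step 1: a second moment bound.** We show that, for every $t\le T$,

$$
\mathbb E_*\big[L_t(M)L_t(M')\,\mathbb I\{\operatorname{rank}(M-M')<k\}\big]\le\zeta^2. \tag{6}
$$

Let $Y_t=\sum_{s\le t}\tilde I_s(M)\tilde I_s(M')$. For fixed $M,M'$, the process $L_t(M)L_t(M')(1+4\Delta^2)^{-Y_t}$ is a $P_*$-martingale with mean one. A uniform $k\times n$ matrix has rank below $k$ with probability at most $2^{k-n}$. So the event $Y_t<2m$ contributes at most

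$$
2^{k-n}e^{8\Delta^2m}\le2^{k-n}e^{n/4+1}\le2^{-n/2}
$$

to the left side of (6).

We next bound $P_*(Y_t\ge2m)$. Call the contexts *spread* if every subspace of dimension $n/2$ contains $x_s$ for fewer than $m$ rounds $s\le T$. There are at most $2^{n^2/2}$ such subspaces. A union bound shows that the contexts fail to be spread with probability at most

$$
2^{n^2/2}(eT/m)^m2^{-nm/2}\le2^{n^2/2-nm/4}\le2^{-n^2/2}.
$$

Condition on $M$ and on a history with spread contexts. The matrix $M-M'$ is still uniform. Consider the rounds with $\tilde I_s(M)=1$, of which there are at most $h$. If $Y_t\ge2m$, at least $2m$ of them have their context in $\ker(M-M')$.

From those rounds, choose $n/2$ in order so that their contexts are linearly independent. Since the contexts are spread, there are at least $m$ choices at each step. This gives at least $m^{n/2}$ independent tuples in the kernel.

On the other hand, there are at most $h^{n/2}$ candidate tuples. Each independent one lies in the kernel with probability $Q^{-n/2}$. By Markov's inequality, the conditional probability that $Y_t\ge2m$ is at most

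$$
\Big(\frac h{mQ}\Big)^{n/2}\le\Big(\frac k{2^k}\Big)^{n/2}\le2^{-nk/4}.
$$

Hence $P_*(Y_t\ge2m)\le2^{1-nk/4}$.

Finally, $L_t(M)^4(1+24\Delta^2+16\Delta^4)^{-\sum_{s\le t}\tilde I_s(M)}$ is a $P_*$-martingale with mean one. Therefore

$$
\mathbb E_*L_t(M)^4\le e^{25\Delta^2h}\le e^{nk/16+1}.
$$

By Hölder's inequality, the event $Y_t\ge2m$ contributes at most

$$
\big(e^{nk/16+1}\,2^{1-nk/4}\big)^{1/2}\le2^{-n/2}.
$$

Adding the two contributions proves (6).

**Step 2: the next hit cannot be predicted.** Let $u_t$ indicate that $a_t$ is risky, and put $\xi_t=I_t(M)-u_t/Q$. For every function $w=w(M,\Gamma_{t-1})$ with values in $[-1,1]$, we claim

$$
\tilde{\mathbb E}\,\big|\tilde{\mathbb E}[w\xi_t\mid\Gamma_{t-1},x_t]\big|\le\zeta. \tag{7}
$$

Write $L=L_{t-1}(M)$, and use primes for evaluation at $M'$. By Bayes' rule, the left side equals $\mathbb E_*\big|\mathbb E_M[Lw\xi_t]\big|$. Apply Cauchy–Schwarz, and bound the term for the chosen arm by the sum over all risky arms. The square of the left side is then at most

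$$
\mathbb E_*\sum_{a\in\mathbb F_2^k}\Big(\mathbb E_M\big[Lw\,(\mathbb I\{Mx_t=a\}-1/Q)\big]\Big)^2
=\mathbb E_*\Big[LL'ww'\big(2^{-\operatorname{rank}(M-M')}-2^{-k}\big)\Big].
$$

The equality uses that $x_t$ is uniform and independent of $\Gamma_{t-1}$. The last factor vanishes at full rank and lies in $[0,1]$ otherwise. So (6) implies (7).

**Step 3: the cap is rarely exceeded.** Let $X=\sum_t\xi_t$. For $s<t$, inequality (7) with $w=\xi_s$ gives $|\tilde{\mathbb E}\xi_s\xi_t|\le\zeta$. Also,

$$
\xi_t^2=(1-2/Q)\xi_t+(1-1/Q)u_t/Q,
$$

so (7) with $w=1$ gives $\tilde{\mathbb E}\xi_t^2\le\zeta+\tilde{\mathbb E}u_t/Q$. Since $\sum_tu_t/Q\le h/2$, we obtain

$$
\tilde{\mathbb E}X^2\le h/2+T^2\zeta,\qquad H_T-h\le X-h/2.
$$

Markov's inequality and the bound $(X-h/2)_+\le X^2/(2h)$ now give

$$
\tilde P(H_T>h)\le2\Delta^2+8\cdot2^{-n/8},\qquad
\Delta^2\,\tilde{\mathbb E}(H_T-h)_+\le\frac{\Delta^2}4+2^{-n/8}. \tag{8}
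$$

**Step 4: comparison with the null.** Let $\tilde P_\Gamma$ be the law of the capped history. Given $(\Gamma_{t-1},x_t)$, the mean rewards under $\tilde P_\Gamma$ and $P_\varnothing$ differ by

$$
\Delta\,\tilde{\mathbb E}\big[\xi_t-(I_t-\tilde I_t)\mid\Gamma_{t-1},x_t\big].
$$

The conditional expectation lies in $[-1,1]$, so its square is at most its absolute value. Moreover, $I_t\ge\tilde I_t$ and $\sum_t(I_t-\tilde I_t)=(H_T-h)_+$. The chain rule, with (3), (5), (7) and (8), gives

$$
\mathrm{KL}(\tilde P_\Gamma\,\|\,P_\varnothing)\le6\Delta^2\big(T\zeta+\tilde{\mathbb E}(H_T-h)_+\big)\le\tfrac32\Delta^2+18\cdot2^{-n/8}.
$$

The capped and uncapped environments can be coupled to agree until hit number $h+1$. So $\mathrm{TV}(P,\tilde P_\Gamma)\le\tilde P(H_T>h)$. Since $\Delta\le1/20$ and $n$ is large, (8) and Pinsker's inequality give $\mathrm{TV}(P,P_\varnothing)\le1/4$. ∎

### C.3 Proof of Lemma 4 for linear actions

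Let $M_i$ be row $i$ of $M$, and put $\beta_{t,i}=\mathbb E[(-1)^{\langle M_i,x_t\rangle}\mid\Gamma_{t-1},x_t]$. The chain rule and (3) give

$$
\mathrm{KL}(P\,\|\,P_\varnothing)\le6\Delta^2\sum_t\frac1k\sum_i\mathbb E|\beta_{t,i}|.
$$

Conditioning also on the rows other than $i$ can only increase $\mathbb E|\beta_{t,i}|$. Fix those rows. Let $P_*$ now be the law obtained by deleting term $i$ from the score. Let $L(w)$ be the likelihood ratio of $\Gamma_{t-1}$ under $M_i=w$ against $P_*$.

By (3), each risky pull contributes a factor to $L(w)$ whose conditional second moment is at most $1+6\Delta^2/k^2$. Default pulls contribute the factor one. Since $d\le2k$,

$$
\mathbb E_*L(w)^2\le e^{6\Delta^2T_0/k^2}\le e^{n/100}.
$$

Bayes' rule, Cauchy–Schwarz and orthogonality of the characters of $\mathbb F_2^n$ bound the conditional version of $\mathbb E|\beta_{t,i}|$ by

$$
\mathbb E_*\big|\mathbb E_wL(w)(-1)^{\langle w,x_t\rangle}\big|\le\big(2^{-n}\,\mathbb E_w\mathbb E_*L(w)^2\big)^{1/2}\le2^{-n/4}.
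$$

By (5), the divergence is at most $6\cdot2^{-3n/16}$. Pinsker's inequality completes the proof. ∎

### C.4 Proof of Theorem 4

**Lemma 5.** *There is an absolute constant $c>0$ such that every algorithm satisfies*

$$
R_T(D_\varnothing)\ge c\min\{\lambda,j/\lambda\}\,V\qquad\text{or}\qquad\max_MR_T(D_M)\ge c\lambda V.
$$

*Proof.* Let $E$ be the event that the algorithm makes more than $T_0$ risky pulls. Fix its random seed. Modify it to use a default arm forever once it is about to exceed that budget. The modified history determines whether $E$ occurs. Applying Lemma 4 and averaging over seeds gives $|P(E)-P_\varnothing(E)|\le1/4$.

Under $D_\varnothing$, a risky pull costs at least $\Delta/4$. If $P_\varnothing(E)\ge1/2$, then (5) gives

$$
R_T(D_\varnothing)\ge T_0\Delta/8\gtrsim\min\{\lambda,j/\lambda\}\,V.
$$

Otherwise $P(E^c)\ge1/4$. On $E^c$ there are at least $T/2$ default pulls, each costing $\Delta/2$ under $D_M$. The regret averaged over $M$ is then at least $\Delta T/16=\lambda V/320$. ∎

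**Lemma 6.** *For $b\in[0,1]$, every algorithm has $\rho(b)\ge\sqrt b\,T/8$.*

*Proof.* Use $d$ arms with $\phi(a)=e_a$, and contexts uniform on $[2T]$. Give arm 1 the mean $(1\pm\sqrt b)/2$, with an independent uniform sign for each context. Give the other arms mean $1/2$. Let the class consist of the constant $1/2$ and a separating model, so that $\bar B\le b$.

In each round, the context is new with probability at least $1/2$. On a new context, every arm has expected regret $\sqrt b/4$. ∎

Now fix an algorithm. Lemmas 3 and 5 with $j=\lambda=1$ give $\rho(0)\ge cV$. Define $g=2\rho(0)/(cV)\ge2$. Fix $b\in[0,1]$ and put

$$
s=\frac{\sqrt b\,T}{V},\qquad\lambda_j=\min\{A_js,\ j/g\},\qquad\bar\lambda=\max\{g,\lambda_1,\dots,\lambda_J\}.
$$

We always have $\rho(b)\ge\rho(0)=cgV/2$. Suppose $\lambda_j\ge g$ for some $j$, and use the construction with $\lambda=\lambda_j$. Its instances have $\bar B\le b$ by Lemma 3. Since $\min\{\lambda_j,j/\lambda_j\}\ge g$, the first alternative of Lemma 5 would contradict the definition of $g$. So $\rho(b)\ge c\lambda_jV$. Together with Lemma 6, this shows

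$$
\rho(b)\gtrsim(\bar\lambda+s)V.
$$

It remains to bound $\Psi_g(b)$. Let $j$ be the smallest index with $A_js\le j/g$.

- If $j=1$, then $\Psi_g(b)\le(g+2/g)V\le3\bar\lambda V$.
- If $j>1$, then $\lambda_{j-1}=(j-1)/g$. So $\Psi_g(b)\le(g+2j/g)V\le5\bar\lambda V$.
- If there is no such index, then $J/g<A_Js\le\sqrt2\,s$. So $\Psi_g(b)\le(g+3s)V$.

In each case $\rho(b)\gtrsim\Psi_g(b)$. All the instances used have separating classes and uniform contexts, so the same proof gives the last claim of the theorem. ∎

### C.5 Proofs of the corollaries

Keep the notation $s=\sqrt b\,T/V$. Since $T/V\ge J$, every $s\in[0,J]$ corresponds to some $b\in[0,1]$.

*Proof of Corollary 1.* By Theorems 2 and 4, $\rho^*(b)\asymp\inf_{g\ge1}\Psi_g(b)$. The minimum of $g+j/g$ is $2\sqrt j$, which gives the first claim.

For linear actions,

$$
\min_{j\in[d]}\big\{s\sqrt{d/j}+\sqrt j\big\}\asymp s+1+d^{1/4}\sqrt s.
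$$

The lower bound follows from $1\le j\le d$ and the AM–GM inequality. For the upper bound, take $j=\lceil s\sqrt d\rceil$ clipped to $[1,d]$.

The last claim is trivial if $G>J$. Otherwise take $s=G/A$. The assumed bound forces some $j$ to satisfy both $A_j\lesssim A$ and $\sqrt j\lesssim G$. Substituting the formula for $A_j$ gives the claim. ∎

*Proof of Corollary 2.* By Theorems 2 and 4, it suffices to evaluate $\inf_g\sup_b\Psi_g(b)/\rho^*(b)$. At $b=0$ this ratio is of order $g$. Below, $j^*$ denotes a minimizer in Corollary 1.

*Unstructured arms.* Put $\Lambda=\ln K/\ln\ln K$ and take $s=1$. The choice $j=\lceil2\Lambda\rceil$ has $A_j\le(\ln K)^{1/4}$, so $\rho^*\lesssim\sqrt\Lambda\,V$. For every $j$, either $j\le\Lambda/2$ and $A_j\ge\ln K$, or $j/g\ge\Lambda/(2g)$. Hence $\Psi_g\gtrsim\Lambda V/g$. The worst ratio is therefore at least of order

$$
\max\{g,\sqrt\Lambda/g\}\ge\Lambda^{1/4}.
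$$

Conversely, take $g=\Lambda^{1/4}$. For any $b$, the choice $j=\min\{j^*,\lceil4\Lambda\rceil\}$ gives

$$
A_j\le\max\{A_{j^*},(\ln K)^{1/8}\}\le gA_{j^*},\qquad g+j/g\lesssim g\sqrt{j^*}.
$$

So $\Psi_g\lesssim g\rho^*$.

*Linear actions.* At $s=\sqrt d$ we have $\rho^*\asymp\sqrt d\,V$, whereas

$$
\Psi_g/V\ge\min_j\{d/\sqrt j+j/g\}\ge d^{2/3}g^{-1/3}.
$$

The worst ratio is therefore at least of order $\max\{g,d^{1/6}g^{-1/3}\}\ge d^{1/8}$.

Conversely, take $g=d^{1/8}$ and $j=\lceil j^*/g^2\rceil$. Then $A_j\le gA_{j^*}$. Since $\sqrt{j^*}\le g^4$, we also have $g+j/g\lesssim g\sqrt{j^*}$. So again $\Psi_g\lesssim g\rho^*$. ∎

## D Detailed introduction example

This section proves Theorem 3.

**Setup.** Let $q=\lfloor\sqrt K\rfloor\ge2$, $\Delta=\sqrt{qb}\le1$ and $Z=10KT$. Contexts are pairs $(z,S)$, where $z\in[Z]$ and $S$ is a set of $q$ arms. Use the class (1) with $f_{\rm id}=z/Z$.

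An instance is indexed by a map $\tau:[Z]\to\mathcal A$ under which every arm has exactly $10T$ preimages. Draw $z$ uniformly. Then draw $S$ uniformly among the sets of size $q$ that contain $\tau(z)$. The reward of arm $a$ is $\Delta\,\mathbb I\{a=\tau(z)\}$. The optimal policy depends only on $z$, so it belongs to $\mathcal K(\mathcal F)$.

**Misspecification.** A kernel induced by $f_{\rm id}$ depends only on $z$. Given $z$, each arm other than $\tau(z)$ lies in $S$ with probability $(q-1)/(K-1)\le1/q$. So $f_{\rm list}$ has squared error at most $\Delta^2/q=b$ under such a kernel.

Every other induced kernel depends only on $S$. Since $\tau(z)$ is uniform on $\mathcal A$, it is uniform on $S$ given $S$. So the zero model has squared error at most $\Delta^2/q=b$. Hence $B\le b$ for every $\tau$.

**Regret.** Draw $\tau$ uniformly, and help the algorithm by revealing $\tau(z_t)$ after each round. The probability that $z_t$ has appeared before is at most $T/Z\le1/40$.

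Suppose $z_t$ is new. Let $n_a$ count the distinct earlier identifiers that $\tau$ maps to $a$. Given the past and $(z_t,S_t)$, the probability that $\tau(z_t)=a$ is proportional to $(10T-n_a)\,\mathbb I\{a\in S_t\}$. It is therefore at most $10T/(10qT-T)\le10/19$.

Thus the algorithm misses the paying arm with probability at least $1-1/40-10/19>0.44$ in every round. Since $q\ge\frac23\sqrt K$, some $\tau$ has

$$
R_T\ge0.44\sqrt{qb}\,T\ge\tfrac13K^{1/4}\sqrt b\,T.\qquad∎
$$
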